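\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{One-dimensional Comparisons Can Need $n-o(n)$ Dimensions\\ at Polynomial Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms that learn a Euclidean embedding from relative comparisons commonly impose a unit margin for numerical stability, and minimize a trace to encourage low dimension. Any consistent comparisons on $n$ items can be satisfied with unit margin and polynomial diameter in $n-1$ dimensions. One might expect far fewer dimensions to suffice when the comparisons come from points on a line.

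We show that this expectation can fail almost completely. Consider the triadic comparisons among the numbers $(-3)^1,\dots,(-3)^n$. For every fixed $a\ge6$, the least dimension in which all of them can be satisfied with unit margin and squared diameter at most $n^a$ is $n-\Theta(n^{1/3}\log^{2/3}n)$. Reaching dimension $n/2$ with unit margin requires diameter $2^{\Omega(n^{2/3}/\log n)}$. As a consequence, multiple kernel partial order embedding, given normalized kernels that include the identity and a large enough slack penalty, returns rank $n-o(n)$ on this input, even when a rank-one solution without slack is feasible.
\end{abstract}

\section{Introduction}

Perceptual similarity is often recorded by asking which of two items is closer to a third. An embedding algorithm turns the answers into points in Euclidean space. We would like such an embedding to have three properties:
\begin{enumerate}
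\item It satisfies the comparisons.
\item It is numerically stable: the distances being compared differ by an amount that is not minute relative to the diameter.
\item Its dimension is small, at least when the comparisons have a low-dimensional explanation.
\end{enumerate}

The partial order embedding framework of \citet{ML09,ML10}, which builds on \citet{Ag07}, aims at all three. It enforces a unit margin on every comparison, and uses a trace as a convex substitute for rank. \citet{ML10} show that every acyclic set of comparisons on $n$ items can be satisfied in $\R^{n-1}$, and that deciding whether $\R^1$ suffices is NP-hard. These results leave room for a large improvement. Whenever a one-dimensional solution exists, there might be a stable solution of modest dimension, and trace minimization might find one.

Existing lower bounds on dimension do not address this possibility. Some distance orders need dimension about $n/2$ \citep{BL05}, and linear bounds also hold for triadic comparisons \citep{CI24}. \citet{ACL26} study the accuracy lost below the true dimension. \citet{Ma26} review the upper bound of $n-2$ for strict orders and its history. These lower bounds all concern instances that have no low-dimensional solution at any precision.

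A second line of work studies precision. In any fixed dimension $d\ge2$, geometric representations of graphs and preference profiles can need exponentially many bits \citep{KM12,Pe17}. Those bounds hold at the given dimension, and do not cover embeddings that use additional coordinates. For relations defined by a threshold, \citet{BD20} ask whether a low-dimensional embedding implies a robust one. They and \citet{Ba26} show that a large margin permits dimension reduction. Their guarantees depend on the inverse square of the margin, so they are vacuous at the relative margins $O(n^{-2})$ available to a total order on pairs.

The closest precedents for our argument are two classical facts. An ultrametric on $n$ points needs $n-1$ Euclidean dimensions if its ties are to be preserved \citep{Ho72}. A matrix that is close to the identity in Frobenius norm has large rank \citep[see][]{Al03}. Our comparisons force an embedding to resemble an ultrametric, but they contain no ties. Applying the second fact directly, to a nearly equidistant subset of our instance, gives a dimension bound of order only $(n/\log n)^{2/3}$. To get near $n$, one must also show that items at very different distance scales cannot reuse the same directions.

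\subsection{Contributions}

We study one explicit family: the set $\C_n$ of triadic comparisons among the real numbers $x_i=(-3)^i$, $1\le i\le n$. Our main result, Theorem~\ref{thm:lower}, is that a unit-margin embedding of $\C_n$ in $\R^d$ with squared diameter at most $2^s$, $s\ge1$, has
\[
n-d=O\big(n^{1/3}s^{2/3}+(s\log n)^{3/2}\big).
\]
The same bound holds without any margin if the ratio of the largest to the smallest squared distance is at most $2^s$. Theorem~\ref{thm:upper} gives a construction that attains the first term for $s\le n$, at the cost of a factor $O(n^5)$ in squared diameter in the unit-margin version. Table~\ref{tab} summarizes the outcome. In particular, the dimension $n-1$ of \citet{ML10} is asymptotically optimal for stable embeddings, even on one-dimensional data.

\begin{table}[h]
\centering
\begin{tabular}{ll}
Requirement & Best possible for $\C_n$\\ \hline
Squared diameter $\le n^a$, fixed $a\ge6$ & dimension $n-\Theta(n^{1/3}\log^{2/3}n)$\\
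Dimension $\le n/2$ & $\log(\text{diameter})$ is $\Omega(n^{2/3}/\log n)$ and $O(n^{3/4}\log^{1/4}n)$\\
No bound on diameter & dimension $1$
\end{tabular}
\caption{Unit-margin Euclidean embeddings that satisfy every comparison in $\C_n$.}\label{tab}
\end{table}

Section~\ref{sec:instance} describes the structure of $\C_n$. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} gives the construction. Section~\ref{sec:cons} derives the consequences, including those for trace regularization, and Section~\ref{sec:concl} states what remains open.

\subsection{Preliminaries}

An \emph{embedding} is a map $g:\{1,\dots,n\}\to\R^d$. We write $\Delta(i,j)=\|g(i)-g(j)\|^2$. A comparison $(i,j,k,\ell)$ is \emph{satisfied} if its \emph{gap} $\Delta(k,\ell)-\Delta(i,j)$ is positive. It is \emph{triadic} if the two pairs share an item. For an embedding that satisfies a set $\C$ of comparisons, define
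\[
\text{scale}(g)=\frac{\max_{i,j}\Delta(i,j)}{\text{least gap in }\C},
\qquad
\text{spread}(g)=\frac{\max_{i,j}\Delta(i,j)}{\min_{i\ne j}\Delta(i,j)}.
\]
Thus the scale is the squared diameter after normalizing to unit margin.

We use the following standard facts. If $\sum_iu_i=0$, then
\begin{equation}\label{eq:neg}
2\Big\|\sum_iu_i\,g(i)\Big\|^2=-\sum_{i,j}u_iu_j\Delta(i,j).
\end{equation}
The matrix $[\min(f_i,f_j)]$ is positive semi-definite (PSD) for $f_i\ge0$, and so is $[\min(\theta_i,\theta_j)-\theta_i\theta_j]$ for $\theta_i\in[0,1]$. These are the covariance matrices of Brownian motion and the Brownian bridge. The symbol $\log$ denotes the base-two logarithm. Implied constants are absolute, except that they may depend on a fixed exponent $a$.

\section{An alternating sequence on the line}\label{sec:instance}

Let $x_i=(-3)^i$. For $n\ge3$, let $\C_n$ consist of all $(i,j,i,k)$ with $i,j,k\le n$ distinct and $|x_i-x_j|<|x_i-x_k|$. Any interval of consecutive items carries a smaller copy of the same instance.

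\subsection{The order on pairs}

Although its comparisons are triadic, $\C_n$ determines the order of all pairs.

\begin{lemma}\label{lem:order}
An embedding satisfies $\C_n$ if and only if both of the following hold.
\begin{itemize}
\item[(S)] Separation: $\Delta(i,k)<\Delta(j,k+1)$ whenever $i<k<n$ and $j\le k$.
\item[(M)] Monotonicity: for each $k$, the values $\Delta(i,k)$ with $i<k$ increase strictly with $|x_i-x_k|$.
\end{itemize}
\end{lemma}

\begin{proof}
On the line, the longest pair with larger index $k$ is $\{k-1,k\}$, of length $4\cdot3^{k-1}$. The shortest pair with larger index $k+1$ is $\{k-1,k+1\}$, of length $8\cdot3^{k-1}$. So (S) and (M) describe the total order of the distances $|x_i-x_j|$, and they imply $\C_n$. Conversely, (M) consists of comparisons in $\C_n$, and (S) follows from (M) and the comparison $(k-1,k,k-1,k+1)$.
\end{proof}

Every pair other than $\{1,2\}$ has squared length at least the least gap. Therefore
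\begin{equation}\label{eq:scalespread}
\text{the restriction of $g$ to $\{2,\dots,n\}$ has spread at most scale}(g).
\end{equation}

\subsection{Levels}

Suppose that $n=2t$ and that $g$ satisfies $\C_n$. \emph{Level} $k$ consists of the \emph{left} item $2k-1$ and the \emph{right} item $2k$. Put
\[
e_k=g(2k)-g(2k-1),\qquad f_k=\|e_k\|^2 .
\]
By Lemma~\ref{lem:order}, if $p$ has level $k\ge2$ and $q\ne p$ has level at most $k$, then
\begin{equation}\label{eq:band}
f_{k-1}<\Delta(p,q)\le f_k .
\end{equation}

Let $p$ have level $k>j$. The items of level at most $j$ lie in the segment $[x_{2j-1},x_{2j}]$, and $x_p$ lies outside it. By (M), on these items $\Delta(p,q)$ is a monotone function of $x_q$. It increases if $p$ is a left item and decreases if $p$ is a right item. Its range therefore has length
\[
\omega_j(p)=|\Delta(p,2j)-\Delta(p,2j-1)| .
\]
In particular, $\omega_j(p)$ is non-decreasing in $j$, and $\omega_j(p)\le f_k-f_{k-1}$ by \eqref{eq:band}.

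Expanding an inner product in squared distances gives
\begin{align}
2\ip{e_j}{e_k}&=\big[\Delta(2k-1,2j)-\Delta(2k-1,2j-1)\big]+\big[\Delta(2k,2j-1)-\Delta(2k,2j)\big]\notag\\
&=\omega_j(2k-1)+\omega_j(2k).\label{eq:key}
\end{align}
This identity is the reason for alternating signs. The two brackets cannot cancel, so one inner product controls all the variation that level $k$ sees among the first $j$ levels. It follows that
\begin{equation}\label{eq:mono}
0\le\ip{e_j}{e_k}\le\ip{e_{j'}}{e_k}\le f_k-f_{k-1}\qquad(j\le j'<k).
\end{equation}

\section{A lower bound on dimension}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $s\ge1$. If an embedding in $\R^d$ satisfies $\C_n$, and its spread or its scale is at most $2^s$, then
\[
n-d=O\big(n^{1/3}s^{2/3}+(s\log n)^{3/2}\big).
\]
\end{theorem}

The proof occupies this section. We restrict attention to linear combinations of the points whose coefficients sum to zero on certain small groups. On this subspace, the normalized Gram form is at least the identity plus an error, and the squared Frobenius norm of the error bounds the number of linear dependencies.

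By \eqref{eq:scalespread}, after deleting at most two items we may assume that $n=2t$ and that the spread is at most $2^s$. We may also assume $t\ge2$ and $f_1=1$. Put $L=\lceil\log t\rceil$.

\subsection{Runs}

A \emph{run} is a non-empty set of levels of the form $R=\{k:\lambda\le f_k<2\lambda\}$, where the \emph{base} $\lambda$ is a power of two. Runs are intervals, and their number $\sigma$ is at most $\min(t,s+1)$. Let $R^\circ$ be $R$ without its first level. For $k\in R^\circ$, put
\[
\delta_k=\frac{f_k-f_{k-1}}{\lambda},\qquad\text{so that}\qquad\sum_{k\in R^\circ}\delta_k<1 .
\]
Within a run, the vectors $e_k$ behave much like an orthogonal system.

\begin{lemma}\label{lem:bessel}
Let $R$ be a run with base $\lambda$.
\begin{itemize}
\item[(a)] For non-empty $J\subseteq R^\circ$, the mean $z$ of $\{e_j:j\in J\}$ satisfies $\|z\|^2\le4\lambda/|J|$.
\item[(b)] For every $z\in\R^d$, we have $\sum_{k\in R^\circ}\ip{z}{e_k}^2\le4(L+1)\lambda\|z\|^2$.
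\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:mono},
\[
\Big\|\sum_{j\in J}e_j\Big\|^2\le2\lambda|J|+2\sum_{k\in J}|J|\lambda\delta_k\le4\lambda|J|,
\]
which proves (a).

For (b), divide $R^\circ$ into the $L$ classes $\{k:2^{-i}<\delta_k\le2^{-i+1}\}$, $1\le i\le L$, and the class $\{k:\delta_k\le2^{-L}\}$. In each class, the number of levels times the largest $\delta_k$ is at most $2$. By \eqref{eq:mono}, the Gram matrix of the vectors $e_k$ in a class is entrywise non-negative and has row sums at most $4\lambda$. Its largest eigenvalue is thus at most $4\lambda$, and the class contributes at most $4\lambda\|z\|^2$ to the sum.
\end{proof}

\subsection{Pieces, cells and groups}

Fix a real number $\delta>0$ and positive integers $h$ and $r$, to be chosen later. We partition the items in three steps.
\begin{enumerate}
\item In each run, remove the first half of the remaining levels, rounded down, and repeat until one level is left. Call the removed intervals \emph{pieces}. A run $R$ has at most $L$ pieces. For each piece $I$, the next $|I|$ levels form an interval $I^+\subseteq R^\circ$.
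\item Cut each piece $I$ into intervals, called \emph{cells}, of length $\min(h,\lceil|I|/r\rceil)$, allowing the last to be shorter. A piece yields at most $|I|/h+r$ cells, so there are at most $t/h+r\sigma L$ cells in total.
\item Discard the first and last level of each run, and every other level with $\delta_k>\delta$. At most $2\sigma+\sigma/\delta$ levels are discarded. In each cell, the retained left items form one \emph{group} and the retained right items form another. Empty groups are ignored.
\end{enumerate}

Let $U$ be the space of real vectors, indexed by the retained items, that sum to zero on every group. Then
\begin{equation}\label{eq:dimU}
\dim U\ge2t-2\big(2\sigma+\sigma/\delta+t/h+r\sigma L\big).
\end{equation}

For a retained item $q$, let $q^*$ be the first item of its group. Distinct groups have disjoint convex hulls on the line. Suppose that $p$ has level greater than $j$, and that $Q$ is a union of groups, each with at most $c+1$ items, all of level at most $j$. By monotonicity, the lengths of the ranges of $\Delta(p,\cdot)$ on these groups sum to at most $\omega_j(p)$. Hence
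\begin{equation}\label{eq:osc}
\sum_{q\in Q}\big(\Delta(p,q^*)-\Delta(p,q)\big)^2\le c\,\omega_j(p)^2 .
\end{equation}

\subsection{Reduction to a Frobenius norm}

For an item $p$ of level $k$, write $f(p)=f_k$, and let $\lambda_p$ be the base of its run. Define a symmetric matrix $E$, with zero diagonal, by
\[
\Delta(p,q)=\max\big(f(p),f(q)\big)-E_{pq}\qquad(p\ne q).
\]
Thus $E$ is the deviation from an ultrametric. Define a symmetric matrix $B$ on the retained items by
\[
\sqrt{\lambda_p\lambda_q}\;B_{pq}=
\begin{cases}
E_{pq}&\text{if $p$ and $q$ are in the same cell,}\\
\Delta(p,q^*)-\Delta(p,q)&\text{if $q$ is in an earlier cell than $p$.}
\end{cases}
\]

\begin{lemma}\label{lem:frob}
$\dim U-d\le\|B\|_F^2$.
\end{lemma}

\begin{proof}
Let $v\in U$, and put $u_p=v_p/\sqrt{\lambda_p}$. Since $\lambda_p$ is constant on groups, $u$ also sums to zero on every group. In the second case of the definition of $B$, the right side equals $E_{pq}-E_{pq^*}$. For fixed $p$, the subtracted term is constant as $q$ ranges over a group. So $\sum_{p,q}u_pu_qE_{pq}=v\T Bv$.

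Using \eqref{eq:neg}, the identity $\max(y,y')=y+y'-\min(y,y')$, and $f(p)\ge\lambda_p$, we obtain
\[
2\Big\|\sum_pu_p\,g(p)\Big\|^2
=\sum_pf(p)u_p^2+\sum_{p,q}u_pu_q\min\big(f(p),f(q)\big)+v\T Bv
\;\ge\;\|v\|^2+v\T Bv .
\]
The linear map $v\mapsto\sum_pu_p\,g(p)$ from $U$ to $\R^d$ has a kernel of dimension at least $\dim U-d$. On this kernel, $v\T Bv\le-\|v\|^2$. By the Courant--Fischer theorem, $B$ has at least $\dim U-d$ eigenvalues that are at most $-1$.
\end{proof}

\subsection{Bounding the error}

We first bound the entries of $B$ that join two items in the \emph{same run}. Let $p$ be a retained item of level $k$. Its cell contains at most $2h$ items $q$ of level at most $k$, and each has $|B_{pq}|\le\delta_k$ by \eqref{eq:band}. By \eqref{eq:osc} with $j=k-1$, the earlier cells of the run contribute at most $h\delta_k^2$ to $\sum_qB_{pq}^2$. There are two items per level and $B$ is symmetric, so the total contribution to $\|B\|_F^2$ is at most
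\begin{equation}\label{eq:same}
12h\sum_{k\text{ retained}}\delta_k^2\le12h\delta\sigma .
\end{equation}

Now consider \emph{different runs}. Here \eqref{eq:band} is too weak, because $f_k-f_{k-1}$ may dwarf every distance in the earlier run. We use \eqref{eq:key} instead. Let $I$ be a piece in a run with base $\lambda$, and let $j=\max I$. Let $R'$ be a later run, with base $\lambda'$. Let $z$ be the mean of $\{e_i:i\in I^+\}$. For $k\in R'$, equations \eqref{eq:key} and \eqref{eq:mono} give
\[
\omega_j(2k-1)^2+\omega_j(2k)^2\le4\ip{e_j}{e_k}^2\le4\ip{z}{e_k}^2 .
\]
Every group in $I$ has at most $|I|/r+1$ items. By \eqref{eq:osc} and Lemma~\ref{lem:bessel}, the sum of $B_{pq}^2$ over retained items $q$ of $I$ and $p$ of $R'$ is at most
\[
\frac{|I|}{r\lambda\lambda'}\cdot4\sum_{k\in(R')^\circ}\ip{z}{e_k}^2
\le\frac{|I|}{r\lambda\lambda'}\cdot16(L+1)\lambda'\cdot\frac{4\lambda}{|I|}
=\frac{64(L+1)}{r}.
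\]
This bound depends neither on the sizes of the two runs nor on their bases. There are at most $\sigma^2L$ pairs $(I,R')$. Adding \eqref{eq:same} gives
\begin{equation}\label{eq:total}
\|B\|_F^2\le12h\delta\sigma+\frac{128\,\sigma^2L(L+1)}{r}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:dimU}, Lemma~\ref{lem:frob} and \eqref{eq:total},
\[
2t-d\le\Big(4\sigma+\frac{2\sigma}{\delta}+\frac{2t}{h}+12h\delta\sigma\Big)
+\Big(2r\sigma L+\frac{128\,\sigma^2L(L+1)}{r}\Big).
\]
Choose $\delta=(\sigma/t)^{1/3}$, $h=\lceil(t/\sigma)^{2/3}\rceil$ and $r=\lceil\sqrt{\sigma L}\,\rceil$. Since $\sigma\le t$, the first bracket is $O(t^{1/3}\sigma^{2/3})$. The second is $O((\sigma L)^{3/2})$. Finally, $\sigma\le2s$.
\end{proof}

\section{A matching construction}\label{sec:upper}

We now show that the first term of Theorem~\ref{thm:lower} is attained.

\begin{theorem}\label{thm:upper}
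For $n\ge3$ and $1\le s\le n$, there is an embedding that satisfies $\C_n$ with spread at most $2^s$, scale $O(n^52^s)$, and dimension at most
\[
n+3-\tfrac1{804}\,n^{1/3}s^{2/3}.
\]
\end{theorem}

We divide the items into blocks of length $2m+2$. Within a block, $2m$ items are nearly equidistant, and the other two reuse their directions. Linking the block to the next one takes one further dimension. Each block therefore saves one dimension, while the squared distances grow by a factor of $1+O(m^{-1/2})$.

\subsection{A single block}

Let $m\ge400$, $\eta=2/\sqrt m\le1/10$ and $\tau=m^{-4}$. Put
\[
\varphi_i=1+i\tau\quad(i\le2m),\qquad\varphi_{2m+1}=1+2\eta,\qquad\varphi_{2m+2}=1+4\eta .
\]
Let $\theta_i=(\varphi_i-1)/(6\eta)\in[0,1]$, and define the PSD matrix $P_{ij}=6\eta\,(\min(\theta_i,\theta_j)-\theta_i\theta_j)$. Given $\alpha,\alpha',\alpha''$, let $H$ be the symmetric matrix of order $2m+2$ whose only non-zero entries on or above the diagonal are
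\[
H_{i,2m+1}=\alpha\ \ (i\le2m\text{ odd}),\qquad
H_{i,2m+2}=\alpha'\ \ (i\le2m\text{ even}),\qquad
H_{2m+1,2m+2}=-\alpha''.
\]

\begin{lemma}\label{lem:block}
There exist $\alpha,\alpha',\alpha''\in[0,\eta]$ such that $M=\diag(\varphi)+P+H$ is PSD of rank $2m$.
\end{lemma}

\begin{proof}
Let $A$ be the leading $2m\times2m$ submatrix of $M$. For $i\le2m$ and all $j$, we have $0\le P_{ij}\le2m\tau$. So $A-I$ is PSD with trace at most $8m^{-2}$, and
\[
(1-8m^{-2})I\preceq A^{-1}\preceq I .
\]
The first $2m$ entries of the last two columns of $M$ are
\[
b=b_0+\alpha\one_{\rm odd},\qquad b'=b_0'+\alpha'\one_{\rm even},
\]
where $b_0$ and $b_0'$ are entrywise non-negative and have norm at most $m^{-2}$.

The last two diagonal entries of $M$ are $1+10\eta/3$ and $1+16\eta/3$, and both lie in $[1,2]$. The quantity $b\T A^{-1}b$ is less than $1$ at $\alpha=0$. At $\alpha=\eta$ it is at least $(1-8m^{-2})\eta^2m>2$. Hence some $\alpha\in[0,\eta]$ makes it equal to $M_{2m+1,2m+1}$. Choose $\alpha'$ in the same way, so that $(b')\T A^{-1}b'=M_{2m+2,2m+2}$.

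The vectors $\alpha\one_{\rm odd}$ and $\alpha'\one_{\rm even}$ are orthogonal and have norm at most $2$. So $|b\T b'|\le5m^{-2}$ and $\|b\|,\|b'\|\le3$, which gives
\[
|b\T A^{-1}b'|\le77m^{-2}\le\eta/3 .
\]
Since $P_{2m+1,2m+2}=2\eta/3$, the choice $\alpha''=2\eta/3-b\T A^{-1}b'$ lies in $[0,\eta]$ and gives $M_{2m+1,2m+2}=b\T A^{-1}b'$. The Schur complement of the positive definite matrix $A$ in $M$ is now zero.
\end{proof}

\subsection{Concatenating blocks}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $m=\lceil400(n/s)^{2/3}\rceil$ and $K=\lfloor n/(2m+2)\rfloor$. Divide the items into consecutive blocks $0,\dots,K-1$ of length $2m+2$, followed by a shorter and possibly empty block $K$. Put $a_\ell=(1+6\eta)^\ell$.

Choose orthonormal vectors $w_0,\dots,w_K$. For each block $\ell$, choose vectors $\xi_{\ell,i}$ with the Gram matrix $M$ of Lemma~\ref{lem:block}, orthogonal to all the $w$'s and to the vectors of other blocks. If $p$ is the $i$th item of block $\ell$, put $F_p=a_\ell\varphi_i$ and
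\[
\sqrt2\,y_p=\sum_{\ell'<\ell}\sqrt{6\eta a_{\ell'}}\,w_{\ell'}+\theta_i\sqrt{6\eta a_\ell}\,w_\ell+\sqrt{a_\ell}\,\xi_{\ell,i}.
\]
In each full block, the $\xi$'s span only $2m$ dimensions. So the vectors $y_p$ span at most $(n-2K)+(K+1)$ dimensions.

Let $\widehat H_{pq}=a_\ell H_{ij}$ if $p$ and $q$ are the $i$th and $j$th items of the same block $\ell$, and let $\widehat H_{pq}=0$ otherwise. Since $a_{\ell+1}-a_\ell=6\eta a_\ell$,
\[
2\|y_p\|^2=2F_p-1,\qquad 2\ip{y_q}{y_p}=F_q-1+\widehat H_{pq}\quad(q<p).
\]
Therefore $\|y_p-y_q\|^2=F_p-\widehat H_{pq}$ for $q<p$.

We check the two conditions of Lemma~\ref{lem:order}. After division by $a_\ell$, the squared distances from the $i$th item of block $\ell$ to earlier items all equal $1+i\tau$ when $i\le2m$. They lie in $[1+\eta,1+2\eta]$ when $i=2m+1$, and in $[1+3\eta,1+5\eta]$ when $i=2m+2$. So (S) holds with every gap at least $\tau$.

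Condition (M) holds with weak inequalities. This is immediate for $i\le2m$. For the last two items of a block, the reduced distances are those to the earlier items of the same parity in the block, which are exactly the nearest earlier items on the line. The only increased distance is from item $2m+2$ to item $2m+1$, its farthest earlier item.

To make (M) strict, append one coordinate:
\[
g(p)=\big(y_p,\ \gamma(-1)^pp\big),\qquad\gamma^2=\tau/(8n^2).
\]
The integers $(-1)^pp$ lie in the same order on the line as the $x_p$. So (M) now holds with every gap at least $\gamma^2$. No squared distance grows by more than $\tau/2$, so (S) holds with every gap at least $\tau/2$.

All squared distances of $g$ lie in $[1,(1+6\eta)^{K+1}]$, and
\[
6\eta(K+1)\le\frac{6n}{m^{3/2}}+\frac{12}{\sqrt m}\le\frac{6s}{8000}+0.6<s\ln2 .
\]
Hence the spread is at most $2^s$, and the scale is at most $2^s/\gamma^2=8n^2m^42^s=O(n^52^s)$. The dimension is at most $n-K+2$. Since $2m+2\le804(n/s)^{2/3}$, we have $K\ge n^{1/3}s^{2/3}/804-1$.
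\end{proof}

\section{Consequences for dimensionality reduction}\label{sec:cons}

\subsection{The trade-off near full dimension}

\begin{corollary}\label{cor:tight}
The following hold for all sufficiently large $n$.
\begin{itemize}
\item[(a)] For $1\le s\le n^{2/5}/\log^2n$, the least dimension of an embedding that satisfies $\C_n$ with spread at most $2^s$ is $n-\Theta(n^{1/3}s^{2/3})$.
\item[(b)] For fixed $a\ge6$, the least dimension of an embedding that satisfies $\C_n$ with scale at most $n^a$ is $n-\Theta(n^{1/3}\log^{2/3}n)$.
\end{itemize}
\end{corollary}

\begin{proof}
In the range of (a), $(s\log n)^{3/2}\le n^{1/3}s^{2/3}$, so Theorems~\ref{thm:lower} and~\ref{thm:upper} match. For (b), apply the former with $s=a\log n$ and the latter with $s=\frac12\log n$.
\end{proof}

If an embedding with integer coordinates satisfies $\C_n$, all its gaps are at least one. So fixed-point coordinates of $O(\log n)$ bits also force dimension $n-O(n^{1/3}\log^{2/3}n)$.

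\subsection{Trace regularization}

Given PSD kernel matrices $K^1,\dots,K^m$, with columns $K^p_i$, and comparisons $\C$, the multiple kernel program of \citet{ML10} is
\begin{gather*}
\min_{W^p\succeq0,\ \xi\ge0}\ \sum_p\tr(W^pK^p)+\frac{\beta}{|\C|}\sum_{\C}\xi_{ijk\ell}\\
\text{subject to}\quad\Delta(i,j)+1\le\Delta(k,\ell)+\xi_{ijk\ell}\quad\text{for }(i,j,k,\ell)\in\C .
\end{gather*}
Here $\Delta(i,j)=\sum_p(K^p_i-K^p_j)\T W^p(K^p_i-K^p_j)$, and the learned Gram matrix is $\sum_pK^pW^pK^p$. With the single kernel $I$, this is the method of \citet{Ag07}.

\begin{corollary}\label{cor:trace}
Let $\C$ be $\C_n$ or its transitive reduction. Suppose that all kernels have diagonal entries at most $1$, that one of them is $I$, and that $\beta\ge n^4|\C|$. Then the Gram matrix of every optimal solution has rank $n-O(n^{1/3}\log^{2/3}n)$.
\end{corollary}

\begin{proof}
We bound the optimum by a constant shift, as in \citet[Appendix~A]{ML10}. Let $N_{ij}$ be the position of $\{i,j\}$ in the total order of Lemma~\ref{lem:order}, with $N_{ii}=0$. The matrix $W=(n^3I-N)/2$ is diagonally dominant, and hence PSD. Using it for the identity kernel alone gives $\Delta(i,j)=n^3+N_{ij}$ for $i\ne j$. This solution needs no slack and has objective $n^4/2$.

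In an optimal solution, the regularizer is therefore at most $n^4/2$, and every slack is at most $1/2$. So every gap in $\C$ is at least $1/2$, and by transitivity the same holds in $\C_n$. For PSD matrices $K$ and $W$ with all $K_{ii}\le1$, the Cauchy--Schwarz inequality gives
\[
(K_i-K_j)\T W(K_i-K_j)\le\tr(WK)\,(K_{ii}+K_{jj}-2K_{ij})\le4\tr(WK).
\]
The scale is thus at most $4n^4$, and Theorem~\ref{thm:lower} applies.
\end{proof}

The kernels may include the normalized ground truth $9^{-n}xx\T$. In that case a rank-one solution without slack is feasible, and the program still returns rank $n-o(n)$. By Theorem~\ref{thm:lower}, no other regularizer or rounding step can repair this while satisfying all comparisons at polynomial scale.

\subsection{Lower dimensions}

Farther from full dimension, our upper and lower bounds no longer match.

\begin{corollary}\label{cor:low}
There is an absolute constant $C$ such that, for $C\log n\le d\le n/2$, the logarithm of the least scale of an embedding that satisfies $\C_n$ in $\R^d$ is
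\[
\Omega\Big(\frac{n}{d^{1/3}\log d}\Big)\qquad\text{and}\qquad O\Big(n\Big(\frac{\log n}{d}\Big)^{1/4}\Big).
\]
The same bounds hold for the spread.
\end{corollary}

\begin{proof}
The items $2,\dots,n$ contain $\Omega(n/d)$ disjoint intervals of length $\lceil3d/2\rceil$. Each interval carries a copy of the instance whose number of items exceeds $d$ by at least $d/2$. For large $C$, Theorem~\ref{thm:lower} shows that the logarithm of its spread is $\Omega(d^{2/3}/\log d)$. By (S), every distance within a later interval exceeds every distance within an earlier one. So the product of these spreads is at most the spread on $\{2,\dots,n\}$. Together with \eqref{eq:scalespread}, this proves the lower bound for both quantities. The upper bound is proved in Appendix~\ref{app:jl}.
\end{proof}

The upper bound at $d=\lfloor n/2\rfloor$ shows that Theorem~\ref{thm:lower} would be false with its first term alone.

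\section{Conclusion}\label{sec:concl}

The comparisons $\C_n$ have a one-dimensional embedding, and they have an embedding of polynomial scale. However, every embedding of polynomial scale has dimension $n-o(n)$. For this family, we determined the number of dimensions that can be saved up to a constant factor. The obstruction is geometric, and holds however much computation is available.

Our results concern embeddings that satisfy every comparison, and they leave two questions open. First, Theorem~\ref{thm:upper} is specific to $\C_n$, so other one-dimensional instances might permit even smaller savings. Second, the logarithm of the scale needed to halve the dimension lies between $n^{2/3}$ and $n^{3/4}$, up to logarithmic factors, and we have not determined the exponent.

\appendix
\section{Embedding by random projection}\label{app:jl}

This appendix proves the upper bound in Corollary~\ref{cor:low}. We use the inner-product form of the lemma of \citet{JL84}. There is an absolute constant $C_0$ such that, for Euclidean vectors $y_1,\dots,y_n$, $0<\varepsilon<1$ and $d\ge C_0\varepsilon^{-2}\log n$, some linear map into $\R^d$ changes every $\ip{y_i}{y_j}$ by at most $\varepsilon\|y_i\|\|y_j\|$.

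Take $C\ge240^2C_0$, $\delta=(C\log n/d)^{1/4}\le1$ and $\varepsilon=\delta^2/240$. Put $F_i=(1+\delta)^i$ and $\pi_i=(-1)^i\sqrt{F_i}$. The matrix
\[
\Big(\frac12-\frac\delta{20}\Big)\diag(F)+\frac12\big[\min(F_i,F_j)\big]+\frac\delta{20}\,\pi\pi\T
\]
is PSD. It is the Gram matrix of vectors with $\|y_i\|^2=F_i$ and
\[
\Delta(i,k)=F_k-\frac{\delta}{10}\pi_i\pi_k\qquad(i<k).
\]

A comparison in (S) has gap at least $\delta F_k-\frac\delta{10}(F_k+F_{k+1})\ge0.7\,\delta F_k$. The projection changes this gap by at most $16\varepsilon F_k<0.1\,\delta F_k$.

For (M), let $i<j<k$. The $\pi$'s have the same signs and the same order as the $x$'s, so $\Delta(i,k)-\Delta(j,k)$ has the required sign. Since $|\pi_i-\pi_j|\ge\frac\delta2\sqrt{F_j}$, its absolute value is at least $\frac{\delta^2}{20}\sqrt{F_jF_k}$. The term $\|y_k\|^2$ cancels in this difference, so the projection changes it by at most $6\varepsilon\sqrt{F_jF_k}=\frac{\delta^2}{40}\sqrt{F_jF_k}$.

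The projected vectors therefore satisfy $\C_n$ with every gap at least $\delta^2/40$, and their squared distances lie in $[1/2,\,2F_n]$. Both the spread and the scale are at most $80\,\delta^{-2}(1+\delta)^n$. Since $\delta\ge n^{-1/4}$, the logarithm of this quantity is $O(n\delta)$, as required.

\end{document}
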